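# Clustering Analytic Manifolds at Exponentially Small Separation with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

This letter determines how close analytic clusters can lie and still be told apart, and shows that gaussian process variances reach this limit in polynomially many arithmetic operations. The data are $N$ random points from a bounded number of closed, connected manifolds of dimension at most $k$, with uniform analytic bounds, densities bounded above and below, and at most exponentially small noise. The manifolds may cross or touch. Our algorithm repeatedly feeds the square of a posterior covariance back as a noise model. With high probability, it recovers the partition exactly whenever each point is at distance at least $\exp(-cN^{1/k})$ from the other manifolds. In the worst case, no method succeeds at distance $\exp(-CN^{1/k})$. The constants do not depend on the ambient dimension. At distance $\exp(-cN^{1/k}/\log N)$, the same construction extracts the sample of a $k$-dimensional manifold, as one member of a bounded list, from among any fixed multiple of $N$ adversarial points.

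## 1 Introduction

Gaussian process regression supplies a variance with every prediction, and this variance depends only on the training inputs (Rasmussen & Williams, 2006). Kim and Lee (2007) used it to estimate the support of a distribution and took the components of a level set as clusters. Their experiments on complex shapes and in higher dimensions gave results comparable to spectral clustering. Closely related functions were later analyzed as estimates of supports and densities (De Vito, Rosasco, & Toigo, 2014; Pauwels, Bach, & Vert, 2018). These works leave open which clusters a variance function can resolve, and whether it can resolve any that neighborhood graphs cannot.

For clusters on $k$-dimensional manifolds, neighborhood graphs need a gap larger than the sample spacing $(\log N/N)^{1/k}$ (Arias-Castro, 2011). Local linear approximation lowers this to about its square for twice differentiable surfaces (Arias-Castro, Chen, & Lerman, 2011). Intersections have been treated under conditions on the angle of incidence (Arias-Castro, Lerman, & Zhang, 2017; García Trillos, He, & Li, 2023; Chen, Little, & Narayan, 2025), and Chen and Li (2026) study minimax rates for the associated spectral problem. Higher smoothness is known to improve manifold estimation when the whole support has reach bounded below (Aamari & Levrard, 2019), a condition that excludes nearby clusters.

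We consider closed, connected manifolds with uniform analytic bounds and densities bounded above and below. The data may be displaced by an exponentially small amount. We thus ask for more smoothness and less noise than the clustering results above, but impose nothing on angles or on the reach of the union. With $k$, the number of manifolds, and the density bounds fixed, we prove the following for large $N$.

1. Suitably tuned, the variance function of Kim and Lee has a level set that separates disjoint manifolds at distance $\exp(-cN^{1/k})$ (theorem 1).
2. A new, anchored variance function gives exact labels in $O(N^4\log N+N^2d)$ arithmetic operations in $\mathbb R^d$. The manifolds may intersect, provided that each sample point is at distance at least $\exp(-cN^{1/k})$ from the other manifolds (theorem 2). This is the main result.
3. At the cost of a factor $\log N$ in the exponent, the method tolerates a majority of adversarial points and returns a bounded list containing the true cluster (theorem 3).
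4. For $d\ge2k+1$ and suitable fixed density bounds, no method can cluster two such manifolds at distance $\exp(-CN^{1/k})$ in the worst case (theorem 4).

The positive results hold with high probability. The sample complexity at separation $\delta$ is therefore of order $\log^k(1/\delta)$, where the earlier guarantees require a power of $1/\delta$.

The main difficulty is computational. A patch accurate to $\delta$ has about $\log^k(1/\delta)$ coefficients, so fitting it takes a constant fraction of the sample. Guessing that many points from a single cluster takes exponential time.

Our way around this borrows from algebra. Ar, Lipton, Rubinfeld, and Sudan (1998) and Sudan (1997) unmix algebraic curves by interpolating all the points and factoring the result, and factors can be found by Newton–Hensel lifting (Kaltofen, 1985). Vanishing polynomials also underlie algebraic subspace clustering (Vidal, Ma, & Sastry, 2005), including a version based at a reference point (Tsakiris & Vidal, 2017). Arora and Khot (2003) discuss the difficulties that approximate data cause for such methods. What is new here is a lifting procedure, consisting only of gaussian conditioning, that needs no exact algebraic relation and loses only a constant factor in the exponent.

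Section 2 reviews the tools and states the data model. Section 3 treats the support estimate, section 4 develops the clustering algorithm, and section 5 proves the lower bound.

## 2 Review of Gaussian Processes and the Data Model

**2.1 Posterior Covariances.** Suppose that a gaussian process with covariance $K$ is observed on a finite set $X$. The observations are corrupted by an independent gaussian process with covariance $K'$, possibly zero, and by white noise of variance $v>0$. The posterior covariance is

$$\tilde K(x,x')=K(x,x')-\mathbf k_x^T(\mathbf K+\mathbf K'+v\mathbf I)^{-1}\mathbf k_{x'}, \tag{2.1}$$

where $\mathbf K,\mathbf K'$ are the Gram matrices on $X$ and $\mathbf k_x=(K(x,w))_{w\in X}$.

Write $\|\cdot\|_K$ for the norm of the real reproducing kernel Hilbert space of $K$. The Woodbury identity gives

$$\|f\|_{\tilde K}^2=\|f\|_K^2+\min_h\Big\{\|h\|_{K'}^2+\frac1v\sum_{x\in X}(f(x)+h(x))^2\Big\}. \tag{2.2}$$

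The minimum equals $\mathbf f^T(\mathbf K'+v\mathbf I)^{-1}\mathbf f$, where $\mathbf f$ lists the values of $f$ on $X$. As for any kernel,

$$\tilde K(x,x)^{1/2}=\sup\{|f(x)|:\|f\|_{\tilde K}\le1\}. \tag{2.3}$$

We also use the rules $\|fg\|_{KK'}\le\|f\|_K\|g\|_{K'}$ and $\|f\|_{K+K'}\le\|f\|_K$ (Aronszajn, 1950). Products and powers of kernels are always pointwise.

All our kernels extend holomorphically. For a real orthonormal basis $(f_i)$, we have $K(z,\bar z)=\sum_i|f_i(z)|^2$. Separating real and imaginary parts gives

$$\sup_{\|f\|_K\le1}|f(z)|^2\le K(z,\bar z)\le2\sup_{\|f\|_K\le1}|f(z)|^2. \tag{2.4}$$

**2.2 A Norm on Power Series.** Fix a center $a\in\mathbb R^d$. A homogeneous polynomial $P_j$ of degree $j$ in $w-a$ is a linear combination of products $\prod_{i\le j}\langle\xi_i,w-a\rangle$ with real unit vectors $\xi_i$. Let $[P_j]$ be the least possible sum of the absolute values of the coefficients. For a series $P=\sum_jP_j$, put $[P]_r=\sum_jr^j[P_j]$.

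With $R=1/100$, define the kernels

$$H(w,w')=\frac{\langle w-a,w'-a\rangle}{R^2},\qquad E=\frac1{1-H},\qquad G(w,w')=e^{-l|w-w'|^2/2}.$$

The kernel $E$ is defined on the ball $|w-a|<R$.

**Lemma 1.**

*(i) $[PQ]_r\le[P]_r[Q]_r$, and $|P(w)|\le[P]_r$ for complex $w$ with $|w-a|\le r$.*

*(ii) If a map $\Gamma$ satisfies $[\langle\xi,\Gamma-a\rangle]_r\le t$ for all unit $\xi$, then $[P\circ\Gamma]_r\le[P]_t$.*

*(iii) If $P$ has no terms of degree below $q\ge0$, then $\|P\|_{EH^q}\le[P]_R$.*

*(iv) If $\deg P\le lr^2$, then $\|G(a,\cdot)P\|_G\le[P]_r$.*

**Proof.** It suffices to consider products of unit linear forms, for which (i) and (ii) are immediate. By the product rule, a product of $j$ such forms has norm at most 1 for the kernel $\langle w-a,w'-a\rangle^j$. Part (iii) follows from $EH^q=\sum_{j\ge q}H^j$. Part (iv) follows from

$$G(w,w')=G(a,w)G(a,w')\sum_j\frac{l^j}{j!}\langle w-a,w'-a\rangle^j$$

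and the bound $j!/l^j\le r^{2j}$ for $j\le lr^2$. ∎

**2.3 The Data Model.** Fix integers $k,m\ge1$ and a number $\Lambda\ge1$. Constants $c,C,c_0,\dots$ depend only on these three quantities, and never on $d$. In sections 2 to 4, $N$ is assumed to exceed such a constant. We put

$$n=\lfloor c_0N^{1/k}\rfloor,\qquad\eta=e^{-3n},\qquad s=10^{-4}/m,\qquad r_*=N^{-8},$$

where $c_0\le1$ is chosen in lemma 2.

**Definition.** *A compact, connected submanifold $M\subset\mathbb R^d$ without boundary, of dimension between 1 and $k$, is regular if the following holds at every $b\in M$. In orthonormal coordinates $u$ on the tangent space, there is a map*

$$\gamma_b(u)=b+u+g_b(u),\qquad g_b(u)=\sum_{|\alpha|\ge2}g_\alpha u^\alpha,\qquad\sum_\alpha|g_\alpha|\le1,$$

*with coefficients $g_\alpha$ normal to $M$ at $b$. The image of $\{|u|\le1\}$ lies in $M$ and contains every point of $M$ within distance 1 of $b$.*

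Dilation by $\lambda$ multiplies $g_\alpha$ by $\lambda^{1-|\alpha|}$. Hence every closed, connected real-analytic submanifold of such a dimension is regular in a suitable unit of length. For complex $|u|\le1/4$, we have $|g_b(u)|\le|u|^2$, and $\gamma_b$ is 2-Lipschitz.

Let $u_b(w)$ be the tangential component of $w-b$, and define

$$\Gamma_b(w)=\gamma_b(u_b(w)),\qquad Y_b(w)=w-\Gamma_b(w).$$

For $|w-b|\le1$, the residual $Y_b(w)$ vanishes if $w\in M$, and always $|Y_b(w)|\ge\operatorname{dist}(w,M)$. For series centered at $a$, unit $\xi$, and $t=r+|a-b|\le1$,

$$[\langle\xi,u_b\rangle]_r\le t,\qquad[\langle\xi,g_b\circ u_b\rangle]_r\le t^2,\qquad[\langle\xi,Y_b\rangle]_r\le t+t^2. \tag{2.5}$$

In the *mixture model*, there are at most $m$ regular manifolds $M_j$. We draw $N$ independent *clean points* from a probability measure $\sum_j\pi_j\,d\mathrm{vol}_{M_j}$, where the functions $\pi_j$ lie between $1/\Lambda$ and $\Lambda$. The clean points drawn from $M_j$ form its *sample*. The data set $X$ is obtained by moving each clean point by at most $\eta$, in an arbitrary way.

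On each manifold $M$, fix a maximal $s/1000$-separated set, called its *net*. The volume of $M$ is at most $\Lambda$, so the net has at most $C$ points. The *sample coordinates at $b$* are the $u$ with $|u|\le s$ for which $\gamma_b(u)$ belongs to the sample of $M$.

We call the sample *rich* if the following holds at every net point. Any polynomial of degree at most $2n$ that is positive on a fraction at least $30^{-2k}$ of the ball $\{|u|\le s\}$ is positive at no fewer than $c_1N$ sample coordinates.

**Lemma 2.** *For suitable $c_0,c_1>0$, the sample of $M$ is rich with probability at least $1-e^{-cN}$. Only the lower bound on the density is needed.*

**Proof.** The map $\gamma_b$ does not decrease volume, so each positivity set in question has probability at least some constant $2c_1$. For fixed $b$, these sets have VC dimension at most $(2n+1)^k$. The expected uniform deviation of their empirical frequencies is therefore at most $C\sqrt{(2n+1)^k/N}$ (Devroye & Lugosi, 2001). This is below $c_1/2$ when $c_0$ is small. The bounded differences inequality and a union bound over the net finish the proof. ∎

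We need two classical facts about a real polynomial $p$ of degree at most $n$.

- *Remez inequality* (Brudnyi & Ganzburg, 1973). If $|p|\le1$ on all but a fraction $\vartheta<1$ of a ball of dimension at most $k$, then on the whole ball
$$|p|\le\Big(\frac{1+\vartheta^{1/(2k)}}{1-\vartheta^{1/(2k)}}\Big)^n.$$
- *Bernstein inequality.* If $p$ is univariate and $|p|\le1$ on $[-1,1]$, then $|p(\zeta)|\le|\zeta+\sqrt{\zeta^2-1}|^n$ on $\mathbb C$, taking the branch of modulus at least 1.

They give a sampling inequality of the kind studied by Rieger and Zwicknagl (2010).

**Lemma 3.** *Let the sample be rich and let $b$ be a net point. Let $F$ be holomorphic and bounded by $B$ for complex $|u|\le10s$, and real at real points. Suppose that $|F|\le\tau$ at the sample coordinates at $b$. Then*

$$|F|\le e^{n/5}(\tau+2Be^{-2n})$$

*at all real $u$ with $|u|\le1.005s$. The same bound holds at $u+\zeta\omega$ for real $|u|\le s/2$, real unit $\omega$, and complex $|\zeta|\le s/20$.*

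**Proof.** Let $p$ be the Taylor polynomial of $F$ of degree $n$. Cauchy's estimate on complex lines gives $|F-p|\le Be^{-2n}$ for $|u|\le1.005s$. Put $\tau'=\tau+Be^{-2n}$.

The polynomial $p^2-\tau'^2$ is positive at no sample coordinate, so it is positive on less than a fraction $30^{-2k}$ of the ball. The Remez inequality gives $|p|\le e^{n/10}\tau'$ for real $|u|\le s$. Now apply the Bernstein inequality on a diameter, or on the segment with endpoints $u\pm(s/2)\omega$. Its factor is at most $e^{n/10}$ both on $[-1.005,1.005]$ and on the disc of radius $1/10$. ∎

**Lemma 4.** *Let $p$ be a real polynomial of degree at most $n$ in at most $k$ variables. Outside a subset of $\{|u|\le s\}$ of measure $CN^{-4}$,*

$$\sum_{\alpha\ne0}\frac{r_*^{|\alpha|}}{\alpha!}|\partial^\alpha p(u)|\le\frac{2k}N|p(u)|. \tag{2.6}$$

**Proof.** A univariate polynomial $q$ of degree at most $n$ can satisfy $|q'|>N^7|q|$ only within distance $nN^{-7}$ of a root. By Fubini's theorem, each set $\{|\partial_i\partial^\alpha p|>N^7|\partial^\alpha p|\}$ meets the ball in measure at most $Cn^2N^{-7}$. At most $k(n+1)^k\le CN$ of these sets are nonempty. Outside their union, $|\partial^\alpha p|\le N^{7|\alpha|}|p|$ for all $\alpha$. The sum is then at most $(e^{k/N}-1)|p|$. ∎

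## 3 Support Estimate from the Gaussian Kernel

For $Z\subset X$, let $\sigma_Z^2(x)$ be the posterior variance given the inputs $Z$, with

$$K=G,\qquad K'=0,\qquad l=18mn,\qquad v=e^{-n}.$$

This is the variance function of Kim and Lee (2007) for the latent process, with unit amplitude and no constant term.

**Lemma 5.** *Let $|Z|\le mN$.*

*(i) If the clean points of $Z$ lie on a union $S$ of at most $m$ regular manifolds, then for every $x$,*

$$\sigma_Z(x)\ge\tfrac12\min\{\operatorname{dist}(x,S),1/3\}^m.$$

*(ii) Suppose that the sample of $M$ is rich, and that $Z$ contains every data point whose clean point gives a sample coordinate at the net point $b$. Then $\sigma_Z\le e^{-n/4}$ within distance $\eta$ of $\gamma_b(\{|u|\le1.005s\})$.*

**Proof.** A function with $\|f\|_G\le1$ is $\sqrt l$-Lipschitz on $\mathbb R^d$. By equation 2.4, it also satisfies $|f(z)|\le e^{l|\operatorname{Im}z|^2}$.

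(i) Let $x\notin S$, and center all series at $x$. For each manifold $M_j$ at distance $d_j\le1/3$ from $x$, take a nearest point $b_j$. The unit vector $\xi_j=(x-b_j)/d_j$ is normal at $b_j$, so $u_{b_j}(x)=0$. Let $g_j$ be $g_{b_j}$ truncated at degree $n$, and put

$$P_j(w)=\langle\xi_j,w-b_j-g_j(u_{b_j}(w))\rangle.$$

Then $P_j(x)=d_j$ and $[P_j]_{1/3}\le1/3+1/3+1/9<1$. At points of $M_j$ within distance $1/3$ of $x$, we have $|P_j|\le3^{-n}$.

Let $f=G(x,\cdot)\prod_jP_j$. Lemma 1 gives $\|f\|_G\le1$, and $|f|\le e^{-n}$ on the part of $S$ within distance $1/3$ of $x$. At distance $t/3$ from $x$, with $t\ge1$,

$$|f|\le t^{mn}e^{-mnt^2}\le e^{-n}.$$

Thus $|f|\le2e^{-n}$ on $Z$, and the right side of equation 2.2 is at most $1+4mNe^{-n}\le4$. Equation 2.3 gives $\sigma_Z(x)\ge\frac12\prod_jd_j$, which proves (i).

(ii) Let $f$ have posterior norm at most 1. Then $\|f\|_G\le1$ and $|f|\le e^{-n/2}$ on $Z$. Lemma 3 applies to $f\circ\gamma_b$ with $\tau=2e^{-n/2}$ and $B=e^{l(20s)^2}\le e^n$. On the stated neighborhood it gives

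$$|f|\le4e^{-3n/10}+\eta\sqrt l\le e^{-n/4}.$$

Equation 2.3 completes the proof. ∎

**Theorem 1.** *In the mixture model, let $S=\bigcup_jM_j$ and $L=\{x:\sigma_X(x)\le e^{-n/4}\}$. With probability at least $1-e^{-cN}$,*

$$\{x:\operatorname{dist}(x,S)\le\eta\}\subset L\subset\{x:\operatorname{dist}(x,S)\le2e^{-n/(4m)}\}. \tag{3.1}$$

*On this event, if the manifolds are more than $4e^{-n/(4m)}$ apart, two data points lie in the same component of $L$ exactly when they come from the same manifold.*

**Proof.** The inclusions follow from lemmas 2 and 5. The $\eta$-neighborhood of each manifold is connected and contains its data points. The larger closed neighborhoods of different manifolds are disjoint. ∎

The cutting level here is higher than the largest variance at a data point, which was the default choice of Kim and Lee. The theorem also does not say how to compute the labels. The set $L$ is an exponentially thin curved tube, so a test along straight segments is unsuitable. Moreover, intersecting manifolds fall in one component of $L$.

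## 4 Clustering Based on Anchored Variance Functions

**4.1 Cluster Characterization from an Anchor Point.** We attach to each data point $a$ a variance function that is small only on the manifold through $a$. Center $H$ and $E$ at $a$, and put

$$X_a=\{x\in X:|x-a|\le R/2\},\qquad\epsilon=e^{-n/4},\qquad A=e^{n/16},$$

$$r_t=\epsilon^{(2/3)^t},\qquad q_t=\lceil2(3/2)^t\rceil.$$

Then $r_t^{q_t}\le\epsilon^2$. Let $T$ be the first index with $r_T>N^{-128}$, so that $T=O(\log N)$.

Start from $K_0=E-1=EH$. For $t<T$, let $K_{t+1}$ be the posterior covariance 2.1 on the inputs $X_a$, with

$$K=E,\qquad K'=K_t':=A^2E\,(K_t^2+H^{q_t}),\qquad v=e^{-2n}. \tag{4.1}$$

The *anchored variance* is $\sigma_a^2(x)=K_T(x,x)$.

The idea is as follows. Near $a$, the data lie in the zero set of a product $YQ$, where $Y$ vanishes on the manifold through $a$ and $Q$ vanishes on the remaining points. We can divide by $Q$ up to errors that are either quadratic in $Y$ or of high order at $a$. Equation 4.1 declares these two kinds of error to be noise. Squaring makes the first kind very small on the manifold, which lets the radius of accuracy grow from $r_t$ to $r_{t+1}$.

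The construction is translation invariant. When analyzing one anchor, we therefore translate the data so that $a$ coincides with its clean point. Every data point is then within $2\eta$ of its clean point.

Note that $E-K_t$ is positive semidefinite. By equation 2.4 and Cauchy's estimate, functions with $\|f\|_E\le1$ are $C$-Lipschitz on $|w-a|\le2R/3$, and so is $\sigma_a$. Functions with $\|h\|_{K_t'}\le1$ are $CA$-Lipschitz there.

**Lemma 6.** *Let $a$ belong to a rich sample of a regular manifold $M$. The remaining data may be arbitrary. If $N^{-128}\le4\rho/R\le1$, then every $x\in M$ with $|x-a|\le\rho$ satisfies*

$$\sigma_a(x)\le2\epsilon^\theta,\qquad\theta=\frac{\log(R/(4\rho))}{128\log N}. \tag{4.2}$$

**Proof.** Let $b$ be a nearest net point to $a$, and write $a=\gamma_b(u_a)$. Fix a real unit vector $\omega$. For complex $|\zeta|\le1$, put

$$z(\zeta)=\gamma_b(u_a+\zeta R\omega/4),\qquad\beta_t(r)=\max_{|\zeta|\le r}K_t\big(z(\zeta),\overline{z(\zeta)}\big)^{1/2}.$$

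Since $|z(\zeta)-a|\le R|\zeta|/2$, we have $H(z,\bar z)\le|\zeta|^2/4$ and $E(z,\bar z)\le4/3$. In particular, $\beta_t(1)\le2$ and $\beta_0(r)\le r$.

The function $\beta_t$ is the maximum modulus of a holomorphic map into a Hilbert space. Hadamard's three circles theorem therefore gives

$$\beta_t(r^\theta)\le2\beta_t(r)^\theta\qquad(0<r<1,\ 0\le\theta\le1). \tag{4.3}$$

We show by induction that $\beta_t(r_t)\le\epsilon$ for $t\le T$. This holds for $t=0$. Assume it for some $t<T$, and let $\|f\|_{K_{t+1}}\le1$. By equation 2.2, $\|f\|_E\le1$, and there is an $h$ with

$$\|h\|_{K_t'}\le1,\qquad|f+h|\le e^{-n}\ \text{ on }X_a.$$

The map $\gamma_b$ sends the complex ball $|u|\le10s$ into $|w-a|\le R/2$. Lemma 3 thus applies to $(f+h)\circ\gamma_b$ with $B=CA$ and $\tau=e^{-n}+CA\eta$. Since $r_t\le N^{-128}$, it gives

$$|(f+h)(z(\zeta))|\le e^{-n/2}=\epsilon^2\qquad(|\zeta|\le r_t).$$

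On the same disc, equations 2.4 and 4.1 and the induction hypothesis give

$$|h(z(\zeta))|^2\le\tfrac43A^2(\epsilon^4+r_t^{2q_t})\le4A^2\epsilon^4.$$

Hence $|f(z(\zeta))|\le3A\epsilon^2$. Taking the supremum over $f$ in equation 2.4 yields

$$\beta_{t+1}(r_t)\le5A\epsilon^2=5\epsilon^{7/4}.$$

Equation 4.3 with $\theta=2/3$ now gives $\beta_{t+1}(r_{t+1})\le6\epsilon^{7/6}\le\epsilon$, which completes the induction.

In particular, $\beta_T(N^{-128})\le\epsilon$. The point $x$ equals $z(\zeta)$ for some $\omega$ and some real $|\zeta|\le4\rho/R$. A last application of equation 4.3 proves the lemma. ∎

To bound the variance from below away from $M$, we need a function playing the role of $Q$. It is used only in the analysis.

**Definition.** *Let $a\in M$. A separator at $a$ is a real power series $Q$ centered at $a$ such that, for some $b\in M$ with $|a-b|\le R$,*

$$[Q]_{4R}\le e^{n/64},\qquad\Big[\frac1{Q\circ\Gamma_b}\Big]_{r_*}\le1,$$

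*and $|Q|\le e^{-2n}$ at every clean point of $X_a$ that is not on $M$.*

**Lemma 7.** *If a separator at $a\in M$ exists, then $\sigma_a(x)\ge\operatorname{dist}(x,M)$ whenever $|x-a|<R$.*

**Proof.** Write $\Gamma=\Gamma_b$, $Y_\xi=\langle\xi,Y_b\rangle$, and $\phi=Q\circ\Gamma$. Since $\Gamma(a)=a$, equation 2.5 gives

$$[Y_\xi]_R\le3R,\qquad[\langle\xi,\Gamma-a\rangle]_R\le R+4R^2\le2R$$

for all unit $\xi$. By lemma 1(ii), $[\phi]_R\le e^{n/64}$.

Expand $Q$ in products of unit linear forms. In each product, replace $w$ by $\Gamma(w)$ one factor at a time. Each replacement changes a factor by some $Y_\xi$. This gives an expansion

$$Q-\phi=\sum_iY_{\xi_i}W_i,\qquad\sum_i[W_i]_R\le\sum_jj(2R)^{j-1}[Q_j]\le Ce^{n/64}, \tag{4.4}$$

where $Q_j$ denotes the homogeneous part of degree $j$.

We claim that $\|Y_\xi\|_{K_t}\le1$ for all unit $\xi$ and all $t\le T$. For $t=0$, this follows from lemma 1(iii) and $Y_\xi(a)=0$.

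Assume the claim for some $t<T$. Let $\Psi$ consist of the terms of $1/\phi$ of degree below $q_t$. The inequality $r_t\le N^{-128}$ implies $q_t\le1+n/(256\log N)$, and so

$$[\Psi]_R\le r_*^{-q_t}\le N^8e^{n/32}.$$

Define

$$h=Y_\xi(Q-\phi)\Psi-Y_\xi(1-\phi\Psi),\qquad\text{so that}\qquad Y_\xi+h=Y_\xi Q\Psi. \tag{4.5}$$

The first term of $h$ equals $\sum_iY_\xi Y_{\xi_i}W_i\Psi$. By the product rule and the induction hypothesis, its norm for the kernel $EK_t^2$ is at most $\sum_i[W_i\Psi]_R$. The second term has no part of degree below $q_t$, so its norm for $EH^{q_t}$ is at most $1+[\phi]_R[\Psi]_R$. Therefore

$$\|h\|_{K_t'}\le CA^{-1}e^{n/64}N^8e^{n/32}=CN^8e^{-n/64}\le\tfrac12.$$

At each clean point of $X_a$, either $Y_\xi=0$ or $|Q|\le e^{-2n}$. Allowing for the displacement, we obtain on $X_a$

$$|Y_\xi Q\Psi|\le[\Psi]_R\,(e^{-2n}+C\eta e^{n/64})\le e^{-3n/2}.$$

All data sets in this letter have at most $mN$ points. Equation 2.2 thus gives

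$$\|Y_\xi\|_{K_{t+1}}^2\le9R^2+\tfrac14+mNe^{-n}\le1,$$

which proves the claim. Finally, equation 2.3 gives

$$\sigma_a(x)\ge\sup_\xi|Y_\xi(x)|=|Y_b(x)|\ge\operatorname{dist}(x,M).\qquad∎$$

**4.2 Clustering Algorithm.** Put

$$\delta=\exp\Big(-\frac n{4096\,km}\Big). \tag{4.6}$$

The procedure has four steps.

Step 1: For each $a\in X$, form $X_a$ and the Gram matrices of $H$ and $E$ on it.

Step 2: Iterate equation 4.1 for $t=0,\dots,T-1$ to obtain $\sigma_a$ on $X_a$.

Step 3: Join $a$ to every point of $Z_a=\{x\in X_a:\sigma_a(x)\le\delta/2\}$.

Step 4: Return the connected components of the resulting undirected graph.

The Gram matrix of $K_{t+1}$ on $X_a$ is determined by those of $K_t$, $H$, and $E$. Each round therefore costs $O(N^3)$ operations, and the total is $O(N^4\log N+N^2d)$.

**Theorem 2.** *In the mixture model, for $N\ge N_0(k,m,\Lambda)$, the following holds with probability at least $1-1/N$. If every clean point is at distance at least $\delta$ from each manifold other than the one it was drawn from, then the algorithm returns exactly the partition of the data by manifold.*

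**Proof.** We first specify three events. The first is that all samples are rich.

For the second, put $\rho=N^{-1/(2k)}$ and require each sample to be $\rho/4$-dense in its manifold. A ball of radius $\rho/8$ in a manifold has probability at least $cN^{-1/2}$. A covering argument bounds the failure probability by $C\sqrt Ne^{-c\sqrt N}$.

For the third, consider each net point $b$ of a manifold $M_i$ and each $j\ne i$ with $\operatorname{dist}(b,M_j)\le R$. Fix $b_j\in M_j$ with $|b_j-b|\le R$, and put

$$\Phi(u)=Y_{b_j}(\gamma_b(u)). \tag{4.7}$$

This map is holomorphic and bounded by 1 for $|u|\le R$. It is therefore within $e^{-n}$ of its Taylor polynomial $\Phi_n$ of degree $n$ for complex $|u|\le s$. Fix an orthonormal basis of the span of the coefficients of $\Phi_n$. It has at most $(n+1)^k$ elements $\xi$.

Altogether we obtain at most $CN$ polynomials $\langle\xi,\Phi_n\rangle$, none depending on the data. We require each to satisfy equation 2.6 at all sample coordinates at its net point. These coordinates have density at most $C$. By lemma 4 and a union bound, the requirement fails with probability at most $CN^{-2}$.

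Assume the three events and the separation condition. We construct a separator at an arbitrary sample point $a$ of $M_i$. Let $b$ be a nearest net point, and write $a=\gamma_b(u_a)$. For each $j$ as above,

$$|\Phi(u_a)|\ge\operatorname{dist}(a,M_j)\ge\delta.$$

Hence one of the polynomials $p=\langle\xi,\Phi_n\rangle$ satisfies $|p(u_a)|\ge\frac12\delta(n+1)^{-k/2}\ge\delta^2$. Put

$$Q^{(j)}=\frac{2\langle\xi,Y_{b_j}\rangle}{p(u_a)}.$$

This function vanishes on $M_j$ within distance $R$ of $a$, and equation 2.5 gives $[Q^{(j)}]_{4R}\le2\delta^{-2}$. Furthermore,

$$Q^{(j)}\circ\Gamma_b=\frac{2\langle\xi,\Phi\circ u_b\rangle}{p(u_a)}.$$

Expand this about $a$. Use equation 2.6 for $p$, and Cauchy's estimate on a polydisc of radius $s/(2\sqrt k)$ about $u_a$ for $\Phi-\Phi_n$. We find

$$[Q^{(j)}\circ\Gamma_b-2]_{r_*}\le\frac{4k}N+Ce^{-n}\delta^{-2}\le1.$$

The geometric series then gives $[1/(Q^{(j)}\circ\Gamma_b)]_{r_*}\le1$.

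Let $Q=\prod_jQ^{(j)}$, an empty product being 1. Then $[Q]_{4R}\le(2\delta^{-2})^m\le e^{n/64}$. Every clean point of $X_a$ is within distance $R$ of $b$, so $Q$ vanishes at those not on $M_i$. Thus $Q$ is a separator.

By lemma 7, a point $x\in X_a$ from another manifold has $\sigma_a(x)\ge\delta-2\eta>\delta/2$. Hence no edge joins different manifolds.

Conversely, suppose that $x$ comes from $M_i$ and that its clean point is within distance $\rho$ of $a$. Lemma 6 applies with $\theta\ge1/(512k)$, and gives

$$\sigma_a(x)\le2e^{-n/(2048k)}+C\eta\le\delta/2.$$

So $x$ is joined to $a$. Since $M_i$ is connected and its sample is $\rho/4$-dense, these edges connect all its data points. ∎

For a fixed family of manifolds, the separation condition holds automatically with high probability.

**Corollary 1.** *In the mixture model, fix the manifolds and suppose that none is contained in another. Whatever their intersections and tangencies, the algorithm labels every point correctly with probability at least $1-2/N$ for all sufficiently large $N$.*

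**Proof.** The points of $M_i$ that have a neighborhood in $M_i$ contained in $M_j$ form an open set. By the identity theorem, this set is also closed. It is therefore empty, and no map $\Phi$ in equation 4.7 vanishes identically.

The Weierstrass preparation theorem, applied to $|\Phi|^2$, shows that $\{|u|\le s:|\Phi(u)|\le t\}$ has measure $O(t^\kappa)$. Here $\kappa>0$ and the implied constant depend on the manifolds. If $\operatorname{dist}(\gamma_b(u),M_j)<\delta$, then $|\Phi(u)|\le C\delta$. The separation condition thus fails with probability $O(N\delta^\kappa)=o(1/N)$. ∎

**4.3 Clustering in the Presence of Adversarial Points.** We now drop all structural assumptions on the points outside the cluster of interest. Put

$$\delta'=\exp\Big(-\frac n{1024\log N}\Big).$$

Compute the sets $Z_a$ as in steps 1 to 3, with $\delta'$ in place of $\delta$. Then continue with the variance function of section 3.

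Step 4′: For each $a$, start from $Z=Z_a$ and repeat $\lceil\log N\rceil$ times the update

$$Z\leftarrow Z\cup\{x\in X:\sigma_Z(x)\le e^{-n/4}\}.$$

Step 5′: Return every set that is the final result for at least $c_1N$ anchors.

The operation count has the same order as before, with evaluations of $G$ counted as single operations. A list is unavoidable, since the added points may be samples of other manifolds.

**Theorem 3.** *Let $M$ be regular of dimension exactly $k$, and let $N\ge N_0(k,m,\Lambda)$. Draw $N$ independent points from a density at least $1/\Lambda$ on $M$, and move each by at most $\eta$. Let an adversary who sees them add arbitrary points at distance at least $\delta'$ from $M$, up to a total of $mN$ points. With probability at least $1-e^{-cN}$, the algorithm returns at most $m/c_1$ sets, one of which is exactly the set of data points drawn from $M$.*

**Proof.** The bound on the length of the list is immediate. Assume that the sample is rich, and regard each added point as its own clean point. Fix a net point $b$, and let $O$ be the set of added points within distance $R$ of $b$.

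We first show that at least $c_1N$ sample coordinates at $b$ give anchors with a separator. If $O$ is empty, $Q=1$ serves. Otherwise we proceed as follows.

*A scalar residual.* We use the sign argument of Bang (1951). Choose signs for the unit vectors $Y_b(x)/|Y_b(x)|$, $x\in O$, to maximize the length of their sum. Since no single change of sign increases that length, each signed vector has inner product at least 1 with the sum. Let $\xi$ be the direction of the sum, and put $y=\langle\xi,Y_b\rangle$. Then

$$|y|\ge\delta'/(mN)\ge\delta'^2\quad\text{on }O.$$

*Stable interpolation.* We replace the dimension count of Sudan (1997) by a telescoping sum of log determinants, familiar from information gain (Srinivas, Krause, Kakade, & Seeger, 2010).

Let $V$ be the space of polynomials in $u$ of degree at most $\nu=\lfloor c_2n\rfloor$, with the Euclidean norm of the coefficients. The small constant $c_2\le1$ is fixed below. We have $cN\le\dim V\le CN$. Define $\mathbf D_i:V\to\mathbb R^O$ by

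$$\mathbf D_ip=\big(p(u_b(x))\,y(x)^i\big)_{x\in O}.$$

Its matrix entries have modulus at most 1. For a constant $J$, put

$$\mathbf S_j=e^{-6n}\mathbf I+\sum_{i=j}^{J-1}\mathbf D_i\mathbf D_i^T\qquad(0\le j\le J).$$

Then

$$\sum_{j<J}\log\det(\mathbf I+\mathbf D_j^T\mathbf S_{j+1}^{-1}\mathbf D_j)=\log\frac{\det\mathbf S_0}{\det\mathbf S_J}\le7nmN.$$

Choose $J$ so that $7mN/(J\dim V)\le1/200$. Some summand is then at most $(n/200)\dim V$. For that $j$, an eigenvector for the smallest eigenvalue gives a unit $p\in V$ with

$$(\mathbf D_jp)^T\mathbf S_{j+1}^{-1}(\mathbf D_jp)\le e^{n/200}.$$

As in equation 2.2, the left side is the minimum over $p_i\in V$ of

$$\sum_{j<i<J}\|p_i\|^2+e^{6n}\Big|\mathbf D_jp+\sum_{j<i<J}\mathbf D_ip_i\Big|^2.$$

With the minimizing $p_i$, put

$$Q^*=p\circ u_b+\sum_{j<i<J}(p_i\circ u_b)\,y^{i-j}.$$

Since $y\circ\Gamma_b=0$ and $\log(1/\delta')=o(n)$, we have

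$$Q^*\circ\Gamma_b=p\circ u_b,\qquad\|p_i\|\le e^{n/400},\qquad\max_O|Q^*|\le\frac{e^{-3n+n/400}}{\delta'^{2J}}\le e^{-5n/2}. \tag{4.8}$$

*Good anchors.* Suppose that $|p|\le2e^{-n/200}$ on a quarter of the ball $|u|\le s$. Apply the Remez inequality, and then the Bernstein inequality in each variable on an inscribed cube. This bounds $p$ by $2C^\nu e^{-n/200}$ on the complex unit torus, with $C$ independent of $c_2$. For small $c_2$, that contradicts $\|p\|=1$ by Parseval's identity. We fix such a $c_2$.

Together with lemma 4 and $\dim V\le CN$, this shows that the polynomial

$$p^2-e^{-n/100}-4\dim V\sum_{\alpha\ne0}\Big(\frac{r_*^{|\alpha|}}{\alpha!}\partial^\alpha p\Big)^2$$

is positive on at least half of the ball. Its degree is at most $2n$, so it is positive at $c_1N$ or more sample coordinates $u_a$. Richness covers all polynomials at once, so the dependence of $p$ on the data causes no difficulty.

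Center series at such a point $a=\gamma_b(u_a)$. Then $|p(u_a)|\ge e^{-n/200}$, and the Cauchy–Schwarz inequality gives

$$[p\circ u_b-p(u_a)]_{r_*}\le|p(u_a)|/2.$$

Hence $Q=2Q^*/p(u_a)$ satisfies $[1/(Q\circ\Gamma_b)]_{r_*}\le1$. By equations 2.5 and 4.8,

$$[Q]_{4R}\le2J\sqrt{\dim V}\,e^{3n/400}\le e^{n/64},\qquad\max_O|Q|\le e^{-2n}.$$

All added points of $X_a$ belong to $O$, so $Q$ is a separator.

*Growth.* For each of these anchors, lemma 7 shows that $Z_a$ contains no added point. Lemma 6 with $\rho=3s$ has $\theta\ge1/(128\log N)$. Thus

$$\sigma_a(x)\le2e^{-n/(512\log N)}+C\eta\le\delta'/2$$

for every data point $x$ whose clean point gives a sample coordinate at $b$. All these points lie in $Z_a$. We express this by saying that $Z_a$ *covers* $b$.

By lemma 5(i), step 4′ never admits an added point, because $\frac12\delta'^m>e^{-n/4}$. By lemma 5(ii), a set that covers a net point covers, after one update, all net points within distance $3s/1000$ of it. Indeed, their sample points lie within distance $s+s^2+3s/1000\le1.005s$ of it.

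Since $M$ is connected, such moves connect the net, which has at most $C\le\log N$ points. The final set is therefore exactly the set of data points drawn from $M$. It arises from at least $c_1N$ anchors, and so it is returned. ∎

**Remarks.** (1) The algorithms use $N$, the bounds $k,m,\Lambda$, and a unit of length in which the manifolds are regular. In theorem 2, neither the exact number of clusters nor their individual dimensions are needed. (2) The constants were chosen to shorten the proofs. They make $N_0$ very large and are not recommended settings for practice. (3) Running times count operations on real numbers. The theorems allow errors of size $\eta$ in the inputs, but we have not analyzed rounding inside the computation.

## 5 Optimality Results

The exponent $N^{1/k}$ in theorems 1 and 2 cannot be improved, even with exact data and unlimited computation.

**Theorem 4.** *Let $d\ge2k+1$. There are constants $C$ and $\Lambda$, depending only on $k$, with the following property. For every $N\ge2$ and every clustering procedure, possibly randomized, there is a noiseless mixture model with two regular $k$-dimensional manifolds at distance at least $\exp(-CN^{1/k})$ on which the procedure errs with probability at least $0.45$. It errs with this probability even in deciding whether the first two points share a manifold.*

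**Proof.** We may take $d=2k+1$. For $\theta$ in the $k$-torus, put $\iota(\theta)=(\cos\theta_i,\sin\theta_i)_{i\le k}$. Call a real trigonometric polynomial $g$ *admissible* if $|g|\le1$ wherever all $|\operatorname{Im}\theta_i|\le1$. For $t>0$, consider the two manifolds

$$M_\ell=\{\lambda(\iota(\theta),g(\theta)+t\ell)\},\qquad\ell=0,1.$$

For admissible $g$, the maps $(\iota,g)$ are uniformly bounded on a complex strip and uniformly bi-Lipschitz on the real torus. By the holomorphic inverse function theorem, their images are graphs over each tangent space on a ball of uniform radius, with uniform holomorphic bounds.

A sufficiently large $\lambda=\lambda(k)$ therefore makes both manifolds regular. Since $g$ is uniformly Lipschitz, it also makes their distance at least $t$. Drawing $\theta$ and $\ell$ uniformly gives densities between $1/\Lambda$ and $\Lambda$ for some $\Lambda=\Lambda(k)$.

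We now place a gaussian process prior on $g$. Let $\nu=\lceil(100N)^{1/k}\rceil$ and $D=(2\nu+1)^k$. Let $\psi_1,\dots,\psi_D$ be the real trigonometric basis with frequencies in $[-\nu,\nu]^k$, orthonormal for the uniform distribution. Then $\sum_j\psi_j^2=D$. With independent standard normal variables $z_j$, put

$$g=\tau\sum_jz_j\psi_j,\qquad\tau=\frac{e^{-k\nu}}{100\sqrt2\,D},\qquad t=\frac\tau{100}.$$

Then $t\ge\exp(-CN^{1/k})$. Since $|\psi_j|\le\sqrt2e^{k\nu}$ on the strip, Markov's inequality shows that $g$ is admissible with probability at least $0.99$.

The data amount to the pairs $(\theta^{(i)},g(\theta^{(i)})+t\ell_i)$. Reveal $\ell_2,\dots,\ell_N$ to the procedure, so that it only has to find $\ell_1$.

Given all the $\theta^{(i)}$ and the other $N-1$ values of $g$, the value $g(\theta^{(1)})$ is gaussian. Its variance is

$$\tau^2\big(D-|\Pi\psi(\theta^{(1)})|^2\big),$$

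where $\psi=(\psi_j)_j$ and $\Pi$ projects onto the span of $\psi(\theta^{(2)}),\dots,\psi(\theta^{(N)})$. By orthonormality, the subtracted term has mean at most $N\le D/100$. The variance is thus at least $\tau^2D/2\ge\tau^2$ with probability at least $0.98$.

On that event, the laws of the first observation under $\ell_1=0$ and $\ell_1=1$ have total variation distance at most $t/(\tau\sqrt{2\pi})\le0.004$. The error probability averaged over the prior is at least $0.98\times0.498>0.48$. Inadmissible $g$ contribute at most $0.01$, so some admissible $g$ gives error at least $0.45$. ∎

## 6 Conclusion

For closed, connected analytic manifolds with fixed bounds on dimension, number, regularity, and density, exact clustering at separation $\delta$ takes on the order of $\log^k(1/\delta)$ samples in the worst case. This number does not grow with the ambient dimension. The variance function of Kim and Lee attains it for disjoint manifolds. The anchored variance attains it with polynomially many arithmetic operations and also resolves intersections. With a logarithmic loss in the exponent and a bounded list as output, it withstands a majority of adversarial points.

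Our proofs tolerate noise only up to a large fixed power of the separation. Whether an efficient method can tolerate noise comparable to the separation with so few samples remains open. So do the removal of the logarithm from theorem 3 and the treatment of manifolds with boundary.
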